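# On the computational hardness of drift estimation in a high dimensional Ornstein–Uhlenbeck model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the restricted eigenvalue property does not make sparse drift estimation tractable. We consider a stationary Ornstein–Uhlenbeck process in dimension $d$ whose drift has bounded operator norm and $s$-sparse rows, and whose coordinates have variance at most $d$. The restricted eigenvalue property then holds with a numerical constant, and an observation time of order $s\log d$ suffices to recover every row of the drift to a fixed accuracy. Nevertheless, deciding whether one given entry is zero or at least $1/128$ is as hard as noiseless sparse regression with an arbitrary Gaussian design of polynomial condition number. This remains true for processes that relax in polylogarithmic time. We deduce polynomial statistical–computational gaps from subexponential Learning With Errors and from negatively spiked sparse PCA. The same construction gives a matching information-theoretic lower bound.

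## 1 Introduction

High dimensional diffusions describe large systems of interacting agents, and a basic statistical task is to decide which agents interact. The standard example is the Ornstein–Uhlenbeck model
$$dX_t=-AX_t\,dt+dW_t,\qquad t\in[0,T],\tag{1.1}$$
where $W$ is a $d$-dimensional Brownian motion and $A$ is an unknown sparse matrix.

Gaïffas and Matulewicz [12] analysed the Lasso for this model. Ciołek, Marushkevych and Podolskij [8] treated the Lasso and Dantzig estimators and derived the restricted eigenvalue property from ergodicity. Optimal rates and extensions to Lévy noise and discrete data followed in [9, 10]; related guarantees are in [5, 6, 11]. These results involve quantitative conditions on the stability or on the stationary covariance. In linear regression, by contrast, the restricted eigenvalue property must be assumed, and no efficient method with $\mathrm{poly}(s,\log d)$ samples is known for general designs, even without noise [14].

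It is therefore natural to ask whether the dynamics remove the computational difficulty of sparse regression. This does happen for Gaussian graphical models observed through Glauber dynamics [19, 20]. We show that it does not happen in (1.1). For $\|A\|_{\rm op}\le3$, $s$-sparse rows and stationary variances at most $d$, our results on testing $A_{12}=0$ against $A_{12}\ge1/128$ are the following.

1. Exhaustive search succeeds when $T\ge Cs\log d$. For $s^C\le d\le e^s$, no procedure succeeds when $T\le cs\log d$.
2. A polynomial time test yields a polynomial time algorithm for noiseless sparse regression with any Gaussian design of polynomial condition number. It uses $T$ samples, up to logarithmic factors.
3. Under a subexponential Learning With Errors assumption with exponent $\varepsilon<1/2$, polynomial time tests need $T\ge(s\log d)^{1+\varepsilon-o(1)}$ along a sequence of parameters.
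4. Under the sparse PCA assumption of [7], they need $T\ge s^{2-o(1)}$, with $d$ polynomial in $s$.

The closest lower bounds concern regression. Zhang, Wainwright and Jordan [21] and Gupte, Vafa and Vaikuntanathan [13] obtain hardness from designs with small restricted eigenvalues. Buhai, Ding and Tiegel [7] and Kelner, Koehler, Meka and Rohatgi [15] obtain a quadratic gap from sparse PCA, again through ill-conditioned designs. Such instances do not transfer directly to (1.1), where restricted eigenvalues are always bounded below. Our main contribution is a reduction which overcomes this obstacle. We construct two drifts whose spectral densities almost coincide outside a narrow band, and we cover that band with a signal which can only be removed by solving a sparse regression. We are not aware of an earlier published computational lower bound for (1.1).

Section 2 fixes the setting. Upper bounds are given in Section 3, and the reduction and its consequences in Section 4. The longer proofs are deferred to Section 5.

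## 2 The model, notation and hardness assumptions

### 2.1 Notation

We write $\|\cdot\|_p$ for the entrywise $l_p$-norm, $\|\cdot\|_0$ for the number of non-zero entries, $\|\cdot\|_{\rm op}$ for the operator norm and $\mathrm{TV}$ for total variation distance. The letters $c,C$ denote positive numerical constants, which may change from line to line. We set
$$\|\phi\|_{H^1}^2=\int_0^T\big(\|\phi_t\|_2^2+\|\phi_t'\|_2^2\big)dt .$$
A centred stationary process $Y$ has spectral density $f$ if $\mathbb E[Y_tY_0^\top]=(2\pi)^{-1}\int e^{i\omega t}f(\omega)d\omega$. For a Gaussian process, a decomposition of $f$ into spectral densities gives a decomposition of $Y$ into independent summands.

### 2.2 The setting

As in [8], we impose the condition

**(H)** $A$ is diagonalisable and its eigenvalues have positive real parts,

and we take $X$ stationary. Its law on $[0,T]$ is $\mathbb P_A^T$. Its covariance $C_\infty$ solves $AC_\infty+C_\infty A^\top=I$, and its spectral density is
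$$f_A(\omega)=\big[(i\omega+A)^*(i\omega+A)\big]^{-1}.\tag{2.1}$$
Testing the covariance equation on eigenvectors gives $C_\infty\succeq(2\|A\|_{\rm op})^{-1}I$. We put $\widehat C_T=T^{-1}\int_0^TX_tX_t^\top dt$.

For $d,m\ge2$, let $\mathcal A(d,s,m)$ be the set of matrices satisfying (H) which have at most $s$ non-zero entries per row and obey
$$\|A\|_{\rm op}\le3,\qquad\max_j(C_\infty)_{jj}\le m .$$
The lower bounds hold on the smaller class $\mathcal A^*(d,s,m)$, in which also
$$\|A\|_0\le4d,\qquad\|e^{-tA}\|_{\rm op}\le1/2\quad\text{at }t=(\log m)^4.$$
The *edge problem* is to test
$$H_0:\ A_{12}=0\qquad\text{against}\qquad H_1:\ A_{12}\ge1/128 .$$
A test *solves* it on a class at horizon $T$ if it is correct with $\mathbb P_A^T$-probability at least $2/3$ for every $A$ in the class satisfying $H_0$ or $H_1$. An estimator with entrywise error below $1/256$, with the same probability, gives such a test.

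### 2.3 Efficient tests and hardness assumptions

A test is *efficient* if it is a randomised algorithm with running time polynomial in $d$ and $T$. It reads the path on a grid of polynomial size, to polynomially many digits. The next two assumptions are used only in Theorems 4.6 and 4.7, respectively.

**(L$_\varepsilon$)** Let $k=\lceil\ell^\varepsilon\rceil$ and $q=2^{150k}$, where $0<\varepsilon<1/2$. Let $H$ be uniform on $\{0,\dots,q-1\}^{\ell^2\times\ell}$, and let $x,e$ have independent discrete Gaussian entries of width $2\sqrt\ell$. No algorithm with running time $\exp(O(\ell^\varepsilon))$ distinguishes $(H,Hx+e\bmod q)$ from a uniform pair with constant advantage.

This is subexponential Learning With Errors [18] in the short secret form of [3]. The known lattice attacks take time $\exp(\ell^{1-\varepsilon+o(1)})$.

**(P)** Let $x\in\mathbb R^{p+1}$ have $x_1=-(r+1)^{-1/2}$ and $r$ further non-zero entries of the same modulus, with uniform positions and signs. Let $\theta=\theta_r\in(0,1)$ and $N=o(\min(p,r^{2-\varepsilon}))$ for some fixed $\varepsilon>0$. No polynomial time algorithm distinguishes, with probability $1-o(1)$, $N$ samples of $\mathcal N(0,I-\theta xx^\top)$ from $N$ samples of $\mathcal N(0,I)$.

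This is the polynomial time case of [7, Assumption 1.4]. We need it only with $1-\theta$ inverse polynomial in $r$.

## 3 Concentration bounds and exhaustive search

### 3.1 The restricted eigenvalue property

The next result involves neither the spectral gap nor the eigenvectors of $A$. Its proof uses only the frequencies above $\|A\|_{\rm op}$. Mei and Shi [17] also pass to a part of the spectrum, in the case of random walks.

**Theorem 3.1.** *Let $A\in\mathcal A(d,d,m)$ and $T\ge C\log(dm)$. With probability at least $1-e^{-cT}$,*
$$v^\top\widehat C_Tv\ge c\|v\|_2^2-C\frac{\log d}{T}\|v\|_1^2\qquad\text{for all }v\in\mathbb R^d .$$

*Proof.* See Section 5.1. ∎

### 3.2 The exhaustive estimator

Let $A^i$ denote the $i$th row of $A$, and define
$$\widehat A^i\in\operatorname*{argmin}_{\|u\|_0\le s}\Big\{\frac12u^\top\widehat C_Tu+\frac1T\int_0^Tu^\top X_t\,dX^i_t\Big\}.$$
Given Theorem 3.1, this estimator is handled by the standard method of mixtures; see [1] and [22, Section 6].

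**Corollary 3.2.** *Let $A\in\mathcal A(d,s,m)$ and $T\ge Cs\log(dm)$. With probability at least $1-3/d$,*
$$\max_i\|\widehat A^i-A^i\|_2^2\le C\,\frac{s\log(dm)}{T}.$$

*Proof.* Put $v=\widehat A^i-A^i$ and $\varepsilon^i=T^{-1}\int_0^TX_t\,dW_t^i$. Minimality gives $v^\top\widehat C_Tv\le2|v^\top\varepsilon^i|$.

For a set $S$ of at most $2s$ coordinates, let $\widehat C_S$ be the corresponding submatrix. The variable $\exp(T\lambda^\top\varepsilon^i_S-T\lambda^\top\widehat C_S\lambda/2)$ has mean at most one. We integrate over $\lambda\sim\mathcal N(0,I/T)$ and apply Markov's inequality and a union bound. With probability at least $1-1/d$, for all $i$ and $S$,
$$T(\varepsilon^i_S)^\top(I+\widehat C_S)^{-1}\varepsilon^i_S\le\log\det(I+\widehat C_S)+(4s+4)\log d .$$
Moreover, $\operatorname{tr}\widehat C_T\le d^2m$ with probability at least $1-1/d$. On these events,
$$(v^\top\widehat C_Tv)^2\le C\big(\|v\|_2^2+v^\top\widehat C_Tv\big)\frac{s\log(dm)}T .$$
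Since $\|v\|_1^2\le2s\|v\|_2^2$, Theorem 3.1 gives $\|v\|_2^2\le Cv^\top\widehat C_Tv$. The claim follows. ∎

## 4 Lower bounds for arbitrary and for efficient tests

### 4.1 Two drifts that agree at high frequencies

**Proposition 4.1.** *For $k\ge3$ there are $N_0,N_1\in\mathbb R^{k\times k}$ with the following properties, where $\gamma=1/(8k)$ and $f_b=f_{N_b}$.*

*(i) $\|N_b\|_{\rm op}\le3/2$, $(N_0)_{12}=0$ and $(N_1)_{12}\ge1/128$.*

*(ii) All eigenvalues of $N_0$ and $N_1$ have real part at least $1/(8k^2)$.*

*(iii) $f_1(\omega)\preceq f_0(\omega)\preceq e^{16k}(\gamma^2+\omega^2)^{-1}I$ for all $\omega$, and*
$$\|f_0(\omega)-f_1(\omega)\|_{\rm op}\le2^{-k}\omega^{-4}\qquad\text{for }|\omega|\ge8/k .$$

*Proof.* See Section 5.2. ∎

### 4.2 The reduction

We consider positive integers $k,n,p,s'$, with $n$ a power of two, and a number $Q\ge1$, such that
$$n\ge2^{14}k,\quad npQ\le e^{k/2},\quad s\ge s'+k,\quad d\ge105knp,\quad m\ge e^{300k},\quad T\le\frac{nk}{1024}.\tag{4.1}$$
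From now on $k$ is large, and $o(1)$ refers to $k\to\infty$, uniformly in everything else.

Let $M=(M^1,\dots,M^k)$ with $M^i\in[-1,1]^{2n\times p}$, and let $y\in\mathbb R^{k\times2n}$ have rows $y^i$. We say that $M$ *represents* $y$ if there are $\beta^1,\dots,\beta^k\in\mathbb R^p$ with
$$\|\beta^i\|_0\le s',\qquad\|\beta^i\|_1\le Q,\qquad\|M^i\beta^i-y^i\|_\infty\le e^{-100k}.\tag{4.2}$$
When convenient, we stack $y$ into a vector of length $2nk$ and $M$ into a $2nk\times p$ matrix.

Let $\Gamma\in\mathbb R^{k\times n}$ have independent $\mathcal N(0,k^{-2})$ entries. With $a=8/k$, define
$$y_b(\Gamma)=\big[(N_b-aI)\Gamma,\ 4a\Gamma\big],\qquad b\in\{0,1\}.$$
We call $\Gamma$ *admissible* if all entries of $\Gamma$, $y_0(\Gamma)$ and $y_1(\Gamma)$ lie in $[-1,1]$. By Gaussian tail bounds, this has probability $1-o(1)$.

The following theorem is the main result of the paper.

**Theorem 4.2.** *Assume (4.1). There are laws $\mathbb S(b,\Gamma,M)$ of paths $[0,T]\to\mathbb R^d$ with the following properties.*

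*(i) If $\Gamma$ is admissible and $M$ represents $y_b(\Gamma)$, then some $A\in\mathcal A^*(d,s,m)$ satisfies $H_b$ and*
$$\mathrm{TV}\big(\mathbb S(b,\Gamma,M),\mathbb P_A^T\big)=o(1).$$

*(ii) For every fixed $M$,*
$$\mathrm{TV}\big(\mathbb E_\Gamma\mathbb S(0,\Gamma,M),\ \mathbb E_\Gamma\mathbb S(1,\Gamma,M)\big)=o(1).$$

*(iii) Given $(b,\Gamma,M)$, the input of an efficient test under $\mathbb S(b,\Gamma,M)$ can be sampled in polynomial time, up to $o(1)$ in total variation.*

*Proof.* See Section 5.3. ∎

The sampler does not need the vectors $\beta^i$. We exploit this through the following *trial*. Draw a uniform bit $b$ and an independent $\Gamma$. Produce some $M$ from $y=y_b(\Gamma)$, truncating its entries to $[-1,1]$ if necessary. Draw a path from $\mathbb S(b,\Gamma,M)$ and apply the test. The trial *succeeds* if the test returns $b$.

**Corollary 4.3.** *Suppose that the test solves the edge problem on $\mathcal A^*(d,s,m)$ at horizon $T$.*

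*(a) If $M$ represents $y$ with probability $1-o(1)$, the trial succeeds with probability at least $2/3-o(1)$.*

*(b) If the law of $(b,\Gamma,M)$ is within $o(1)$ in total variation of a law under which $M$ is independent of $(b,\Gamma)$, the trial succeeds with probability at most $1/2+o(1)$.*

*Proof.* For (a), condition on $(b,\Gamma,M)$ and use Theorem 4.2(i). For (b), pass to the product law, condition on $M$ and use Theorem 4.2(ii). ∎

### 4.3 The information-theoretic threshold

**Theorem 4.4.** *Let $s$ be large, $d\ge s^3$ and $s^C\le m\le e^s$. No test solves the edge problem on $\mathcal A^*(d,s,m)$ at a horizon $T\le cs\log m$.*

*Proof.* Let $n$ be the largest power of two not exceeding $s/4$. Put $k=\lfloor2^{-17}\log m\rfloor$ and $p=s'=Q=2n$. Then (4.1) holds. The choice $M^i=I$ represents every $y$ with $\|y\|_\infty\le1$, and it is deterministic. Both parts of Corollary 4.3 would therefore apply, which is impossible. ∎

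If also $m\ge d$, Corollary 3.2 shows that the minimal horizon has exactly the order $s\log m$. In particular, its logarithmic dependence on the variance cannot be removed.

### 4.4 Efficient tests

We first transfer the full difficulty of sparse regression to (1.1). No hardness assumption is needed for this.

**Theorem 4.5.** *Let $\kappa\ge p$ be large and $T\le\kappa$. Put $k=\lceil16\log\kappa\rceil$, $d=\lceil e^{300k}\rceil$ and $s=r+k+1$. Suppose that an efficient test solves the edge problem on $\mathcal A^*(d,s,d)$ at horizon $T$. Then there is an algorithm, with running time polynomial in $\kappa$, that has the following property.*

*Let $\kappa^{-1}I\preceq\Sigma\preceq I$ and $\beta\in\mathbb R^p$ be unknown, with $\|\beta\|_0\le r$ and $\|\beta\|_1\le\kappa$. From $O((T+\log^2\kappa)\log\kappa)$ independent samples $(z,z^\top\beta)$, $z\sim\mathcal N(0,\Sigma)$, the algorithm returns $\widehat\beta$ such that $\|\widehat\beta-\beta\|_\infty\le1/\kappa$ with probability $1-o(1)$.*

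*Proof.* Let $n$ be the least power of two above $\max(2^{14}k,1024T/k)$. A *batch* $(Z,Z\beta)$ consists of $2nk=O(T+k^2)$ samples. Put $\tau=\kappa^{-2}$ and $\sigma=e^{-101k}$. For a coordinate $j$ and a candidate value $\alpha\in[-\kappa,\kappa]$, run the trial with
$$M=\frac1{k\kappa}\Big[Z+\tau ye_j^\top,\ \ Z\beta+\sigma\xi+\tau\alpha y\Big],$$
where $\xi$ is an independent standard Gaussian vector. With probability $1-o(1)$, no truncation occurs and $\|\xi\|_\infty\le k$. Condition (4.1) holds with $p+1$ columns, $s'=r+1$ and $Q=2k\kappa^5$.

Suppose that $|\beta_j-\alpha|\ge1/\kappa$. Then
$$\frac{k\kappa}{\tau(\beta_j-\alpha)}\,M\binom{\beta}{-1}=y-\frac{\sigma\xi}{\tau(\beta_j-\alpha)} .$$
The coefficient vector has $l_1$-norm at most $Q$, and the error is at most $\sigma k\kappa^3\le e^{-100k}$. Hence Corollary 4.3(a) applies.

Suppose instead that $|\beta_j-\alpha|\le\sigma$. Inserting $y$ amounts to shifting $(Z,\xi)$ by $(\tau ye_j^\top,\ \tau y(\alpha-\beta_j)/\sigma)$. For admissible $\Gamma$, this shift has squared Mahalanobis norm at most $2nk\tau^2(\kappa+1)=o(1)$. Hence Corollary 4.3(b) applies.

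Now let $\alpha$ run over a grid of mesh $\sigma$. For each $(j,\alpha)$, perform one trial on each of the same $Ck$ independent batches. Let $\widehat\beta_j$ be any grid point whose success frequency is below $7/12$. There are $e^{O(k)}$ pairs $(j,\alpha)$. By Hoeffding's inequality and a union bound, such a point exists for every $j$, and all such points are within $1/\kappa$ of $\beta_j$, with probability $1-o(1)$. ∎

Thus an efficient drift estimator with horizon $\mathrm{poly}(s,\log d)$ would solve this regression problem with $\mathrm{poly}(r,\log\kappa)$ samples. The next two results give explicit gaps. The first encodes integer vectors by one-hot vectors, an idea taken from [13].

**Theorem 4.6.** *Assume (L$_\varepsilon$). There are sequences $s,d,T$, indexed by $\ell$, with*
$$s\log d\asymp\ell\log\ell,\qquad T\asymp\ell^{1+\varepsilon},$$
*such that no efficient test solves the edge problem on $\mathcal A^*(d,s,d)$ at horizon $T$ for all large $\ell$.*

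*Proof.* Take $k,q$ as in (L$_\varepsilon$) and a power of two $n\in[\ell,2\ell)$. Let $(H,z)$ consist of the first $2nk$ rows of the given instance, and compute
$$u=z+\lfloor qy\rfloor\bmod q,\qquad u\in\{0,\dots,q-1\}^{2nk}.$$

Suppose that $z=Hx+e\bmod q$. Then $w=(\lfloor qy\rfloor-u+Hx+e)/q$ is an integer vector. With probability $1-o(1)$ we have $\|y\|_\infty\le1$ and $\|x\|_\infty,\|e\|_\infty\le\ell$. In that case $\|w\|_\infty\le2\ell^2$ and
$$\big\|u/q-Hx/q+w-y\big\|_\infty\le(\ell+1)/q\le e^{-100k}.$$
On the $i$th block of $2n$ rows, this says that $B^iv^i$ approximates $y^i$, where $B^i=[u^i/q,-H^i/q,I]$ and $v^i=(1,x,w^i)$. The integer vector $v^i$ has at most $6\ell$ coordinates.

Split these coordinates into $s'\asymp\ell/r$ groups of size at most $r=\lfloor k/(10\log\ell)\rfloor$. For each group, and each integer vector $v$ supported on it with $\|v\|_\infty\le2\ell^2$, give $M^i$ the column $B^iv/(2\ell^2r)$. This matrix depends only on $(H,u)$, and it has $p\le6\ell e^{0.3k}$ columns. Choosing one column per group shows that $M$ represents $y$, with $Q=2\ell^2rs'$.

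Condition (4.1) holds with $s=s'+k$, $d=m=\lceil e^{300k}\rceil$ and $T=nk/1024$, and these parameters have the stated orders. The trial therefore succeeds with probability at least $2/3-o(1)$.

If $z$ is uniform, then $(H,u)$ is independent of $(b,\Gamma)$, and the success probability is at most $1/2+o(1)$. The trial takes time $\exp(O(\ell^\varepsilon))$, which contradicts (L$_\varepsilon$). ∎

The second result uses the observation of [7, 15] that a strong negative spike is a sparse approximate linear dependence.

**Theorem 4.7.** *Assume (P), and let $\varepsilon\in(0,1)$ and $d=s^{5000}$. No efficient test solves the edge problem on $\mathcal A^*(d,s,d)$ at horizon $T=s^{2-\varepsilon}$ for all large $s$.*

*Proof.* Put $p=r^2$, $k=\lceil16\log r\rceil$, $s=r+k+1$ and $\theta=1-e^{-202k}$. Choose $n$ as in the proof of Theorem 4.5. Given a matrix $Z$ of $2nk$ samples, run the trial with
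$$M=k^{-1}\big(Z+r^{-2}ye_1^\top\big).$$
Condition (4.1) holds with $p+1$ columns, $s'=r+1$ and $Q=kr^2(r+1)$.

For every spike $x$, the entries of $Zx$ have standard deviation $e^{-101k}$. Hence the vector $kr^2x/x_1$ satisfies (4.2) with probability $1-o(1)$. Without a spike, the shift $r^{-2}ye_1^\top$ has norm $o(1)$, and Corollary 4.3(b) applies.

Repeat the trial on $k$ independent batches and compare the success frequency with $7/12$. This distinguishes the two cases with probability $1-o(1)$, using $o(r^{2-\varepsilon/2})$ samples. That contradicts (P). ∎

These lower bounds apply to entrywise, row-wise and operator norm losses. They do not exclude efficient estimation at the squared Frobenius rate $\|A\|_0\log d/T$, which exceeds one in our regime. The hard matrices are far from normal and contain polynomially small entries, so the theorems do not cover symmetric drifts or drifts whose non-zero entries are all bounded away from zero.

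## 5 Proofs

### 5.1 Proof of Theorem 3.1

Write $X=X^{\rm lo}+X^{\rm hi}$, where the independent summands carry the frequencies $|\omega|\le6$ and $|\omega|>6$. Let $K=\lceil12T\rceil$. Let $\Pi$ be the projection in $L^2([0,T],dt)$ onto the orthogonal complement of the space $\mathcal T_K$ of Lemma 5.2, whose dimension is at most $27T$. That lemma gives
$$\mathbb E\sum_j\|\Pi X^{{\rm lo},j}\|_{L^2}^2\le CTdm\,8^{-T}.$$
So the sum is at most one with probability at least $1-e^{-T}$. On this event,
$$v^\top\widehat C_Tv\ge\tfrac12\,\mathfrak q(v)-\|v\|_2^2/T,\qquad\mathfrak q(v):=T^{-1}\|\Pi(v^\top X^{\rm hi})\|_{L^2}^2.\tag{5.1}$$

Fix a unit vector $v$. By (2.1), we have $\frac49\omega^{-2}I\preceq f_A(\omega)\preceq4\omega^{-2}I$ for $|\omega|\ge6$. Consider the part of $v^\top X^{\rm hi}$ with $|\omega|\ge\Omega:=2000$. Its covariance operator on $L^2[0,T]$ has trace at least $4T/(9\pi\Omega)$ and norm at most $4/\Omega^2$. Therefore
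$$\mathbb E\,\mathfrak q(v)\ge\frac4{9\pi\Omega}-\frac{108}{\Omega^2}=:c_1>0 .$$

The covariance operator of $\Pi(v^\top X^{\rm hi})$ has norm at most $1$ and trace at most $T$. Bernstein's inequality for weighted $\chi^2$ sums gives
$$\mathbb P\big(|\mathfrak q(v)-\mathbb E\,\mathfrak q(v)|>c_1/108\big)\le2e^{-cT}.$$
Take $r=\lfloor c'T/\log d\rfloor\ge1$ with $c'$ small, and a $1/4$-net on each coordinate sphere of dimension at most $2r$. A union bound shows that $|\mathfrak q-\mathbb E\mathfrak q|\le c_1/54$ on all $2r$-sparse unit vectors, with probability at least $1-e^{-cT}$.

By [16, Lemma 12 of the supplement], a quadratic form bounded in modulus by $\delta$ on these vectors is bounded everywhere by $27\delta(\|v\|_2^2+\|v\|_1^2/r)$. Hence
$$\mathfrak q(v)\ge\frac{c_1}2\Big(\|v\|_2^2-\frac{\|v\|_1^2}r\Big)\qquad\text{for all }v,$$
and (5.1) completes the proof. ∎

### 5.2 Proof of Proposition 4.1

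Let $J_{j+1,j}=1/j$ for $j<k$, with all other entries of $J$ zero. Put $N_0=\gamma I-J$ and $E=4^{-k}e_ke_k^\top$. The only eigenvalue of $N_0$ is $\gamma>0$. By the theory of the linear quadratic regulator [2], the Riccati equation
$$N_0^\top P+PN_0+P^2=E\tag{5.2}$$
has a symmetric solution $P\succeq0$ for which all eigenvalues of $N_1:=N_0+P$ have positive real part. Expanding gives the classical identity
$$(N_1^\top-z)(N_1+z)=(N_0^\top-z)(N_0+z)+E,\qquad z\in\mathbb C.\tag{5.3}$$
The case $z=0$ yields the norm bound in (i).

*Spectral densities.* By (5.3), $f_1^{-1}=f_0^{-1}+E$, so $0\preceq f_0-f_1\preceq f_0Ef_0$. Since $\|J^j\|_{\rm op}\le1/j!$, the Neumann series gives
$$\|f_0(\omega)\|_{\rm op}\le|\gamma+i\omega|^{-2}\exp\big(2/|\gamma+i\omega|\big).$$
This proves (iii), because $4^{-k}e^{k/2}\le2^{-k}$.

*Eigenvalues.* Suppose that $\det(N_1+z)=0$ for some $z=x+i\omega$ with $|x|\le\gamma/k$. We have $e_k^\top(N_0+z)^{-1}e_j=c_j(\gamma+z)^{-(k-j+1)}$ with real $c_j$. Taking determinants in (5.3) gives
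$$1+4^{-k}\sum_{j=1}^kc_j^2(\gamma^2-z^2)^{-(k-j+1)}=0 .$$
However,
$$|\arg(\gamma^2-z^2)|\le\frac{2|x\omega|}{\gamma^2-x^2+\omega^2}\le\frac1{\sqrt{k^2-1}}<\frac{\pi}{2k},$$
so every summand has non-negative real part. This contradiction proves (ii).

*The entry $(1,2)$.* The $(1,1)$ entry of (5.2) reads $2\gamma P_{11}-2P_{12}+\sum_jP_{1j}^2=0$. Hence $(N_1)_{12}=P_{12}\ge P_{11}^2/2$, and it suffices to show that $P_{11}\ge1/8$. We do this with an approximate solution of the adjoint equation. Set
$$u(t)=\sum_{r\ge0}\frac{(-t)^r}{4^{r+1}\,r!\,(r+1)!}.$$
For $\operatorname{Re}z>0$ and $w=1/(4z)$, the Laplace transform of $u^{(j)}$ equals $-z^j\sum_{r>j}(-w)^r/r!$. Since $\operatorname{Re}w>0$, this Taylor remainder of $e^{-w}$ is bounded both by $|w|^{j+1}/(j+1)!$ and by $2|w|^j/j!$. The transform is therefore at most $(4^jj!)^{-1}\min(2,1/(4|z|))$ in modulus. Plancherel's theorem gives
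$$j!\,\|u^{(j)}\|_{L^2(0,\infty)}\le\pi^{-1/2}4^{-j}.$$

For $0\le j\le k$, define
$$\lambda_{j+1}(t)=(-1)^jj!\,e^{\gamma t}\frac{d^j}{dt^j}\big(e^{-2\gamma t}u(t)\big).$$
Leibniz' rule and the bound $j!/r!\le k^{j-r}$ give
$$\|\lambda_{j+1}\|_{L^2(0,\infty)}\le\pi^{-1/2}\big(2\gamma k+\tfrac14\big)^j=\pi^{-1/2}2^{-j}.$$
The vector $\lambda=(\lambda_1,\dots,\lambda_k)$ satisfies $\lambda'-N_0^\top\lambda=-k^{-1}\lambda_{k+1}e_k$ and $\lambda_1(0)=1/4$.

Let $x(t)=e^{-tN_1}e_1$. From $N_1^\top P+PN_1=E+P^2$ we obtain
$$P_{11}=\int_0^\infty\big(4^{-k}x_k^2+\|Px\|_2^2\big)dt .$$
Integrating $(\lambda^\top x)'$ and applying the Cauchy–Schwarz inequality,
$$\frac1{16}=\Big(\int_0^\infty\big(k^{-1}\lambda_{k+1}x_k+\lambda^\top Px\big)dt\Big)^2\le\frac{P_{11}}\pi\Big(\frac1{k^2}+\frac43\Big).$$
For $k\ge3$ this gives $P_{11}\ge1/8$. ∎

### 5.3 Proof of Theorem 4.2

We may take $T=nk/1024$, since shorter paths are obtained by restriction. Put $h=100k$ and $\delta=e^{-40k}$, and recall that $a=8/k$. All processes below are stationary, and each coordinate has its own Brownian motion.

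**Step 1. The simulated process.** For each $l\le n$, introduce a *source* chain
$$dF^{l,1}=-aF^{l,1}dt+dW^{l,1},\qquad dF^{l,r}=(-aF^{l,r}+4aF^{l,r-1})dt+dW^{l,r},\quad2\le r\le h.$$
The spectral density of $F^{l,r}$ is
$$g_r(\omega)=\sum_{j=1}^r\frac{(4a)^{2(j-1)}}{(a^2+\omega^2)^j},\tag{5.4}$$
so its variance is at most $k16^h\le e^{278k}$. Let $F=(F^{\cdot,h},F^{\cdot,h-1})\in\mathbb R^{2n}$.

For each $i\le k$ and $j\le p$, introduce a complete binary *tree* of coordinates with $2n$ leaves. The $l$th leaf $Y$ has drift $-Y+\delta M^i_{lj}F_l$. An inner node $Y$ has drift $-Y$ plus the sum of its two children. The tree has $L=\log_2(4n)$ levels. With $\varphi(t)=t^{L-1}e^{-t}/(L-1)!$ for $t>0$, its root equals
$$R^{ij}=\delta\sum_lM^i_{lj}\,(\varphi*F_l)+B^{ij}.\tag{5.5}$$
Here $B^{ij}$ collects the noise of the tree. Each node contributes at most $1/2$ to its variance, so $\operatorname{Var}B^{ij}_t\le2n$.

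Add independent coordinates with drift $-Y$ until there are $d-k$ in total, which is possible by (4.1). Call this $(d-k)$-dimensional process the *network*. Its law depends only on $M$. Define
$$\Phi=\varphi*F^{\cdot,h}\in\mathbb R^n,\qquad U=\delta^2\Gamma\Phi\in\mathbb R^k .$$
Let $V_b$ be an independent Ornstein–Uhlenbeck process with drift matrix $N_b$. We define $\mathbb S(b,\Gamma,M)$ as the law of $(V_b+U,\text{network})$ on $[0,T]$.

This process is a linear image of a stable linear Gaussian system of polynomial dimension. Its covariance on a grid is obtained from a Lyapunov equation and matrix exponentials. The matrix $P$ is obtained from the stable invariant subspace of the rational $2k\times2k$ Hamiltonian matrix of (5.2). These computations take polynomial time to polynomially many digits. Each observed value is Gaussian with variance bounded below. A sufficiently accurate approximation therefore changes the rounded input with probability $o(1)$. This proves (iii).

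**Step 2. Comparison with a true model.** Assume (4.2) with $y=y_b(\Gamma)$ and $\Gamma$ admissible. Let $A$ be the drift matrix of $(G,\text{network})$, where
$$dG=(-N_bG+\iota)\,dt+dW,\qquad\iota_i=\delta\sum_j\beta^i_jR^{ij}.$$
Then $A_{12}=(N_b)_{12}$, so $A$ satisfies $H_b$.

Put $\Xi_t=\int_{-\infty}^t\varphi(t-r)\,dW_r^{\cdot,h}$. The equation for $F^{\cdot,h}$ and the definition of $y_b$ give
$$U'+N_bU=\delta^2y\,(\varphi*F)+\delta^2\Gamma\Xi .$$
Hence $G=V_b+U+\Delta$, where $\Delta_t=\int_0^\infty e^{-rN_b}\rho_{t-r}\,dr$ and, by (5.5),
$$\rho_i=\delta^2(M^i\beta^i-y^i)^\top(\varphi*F)+\delta\sum_j\beta^i_jB^{ij}-\delta^2(\Gamma\Xi)_i .$$
The standard deviation of $\rho_i$ is at most
$$2n\,e^{(-80-100+139)k}+e^{-40k}Q\sqrt{2n}+ne^{-80k}\le3e^{-39k}.$$

By Proposition 4.1, the covariance $C_b$ of $V_b$ satisfies $I/3\preceq C_b\preceq K_0I$, with $K_0=4ke^{16k}$. Along $v_t=e^{-tN_b^\top}v$ we have $(v_t^\top C_bv_t)'=-\|v_t\|_2^2$. It follows that
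$$\|e^{-tN_b}\|_{\rm op}^2\le3K_0e^{-t/K_0},\qquad\int_0^\infty\|e^{-tN_b}\|_{\rm op}\,dt\le e^{25k}.$$
Since $\Delta'=\rho-N_b\Delta$ and $T\le e^k$, we get $\mathbb E\|\Delta\|_{H^1}\le e^{-12k}$. Conditionally on the Brownian motions of the network, $U$ and $\Delta$ are deterministic and the law of $V_b$ is unchanged. Lemma 5.1 now gives $\mathrm{TV}(\mathbb S(b,\Gamma,M),\mathbb P_A^T)=o(1)$.

**Step 3. Membership in $\mathcal A^*(d,s,m)$.** The first $k$ rows of $A$ have at most $k+\min(s',p)$ non-zero entries, and the other rows have at most three. Thus the rows are $s$-sparse and $\|A\|_0\le4d$.

The diagonal blocks for the sources, the trees and $G$ have norms at most $5a$, $1+\sqrt2$ and $3/2$. The couplings between them have Frobenius norm at most $\delta(\sqrt{2nkp}+Q\sqrt k)=o(1)$. Hence $\|A\|_{\rm op}<3$. All variances are at most $e^{278k}<m$. For the tree nodes this follows as in (5.5), and for $G$ it follows from $G=V_b+U+\Delta$.

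Ordered by layers, $A$ is block triangular with diagonal blocks $aI$, $I$ and $N_b$. It is therefore annihilated by a polynomial of degree at most $h+L+k\le102k$, whose roots have modulus at most $3$ and real part at least $1/(8k^2)$. Apply Newton's interpolation formula to $z\mapsto e^{-tz}$ at these roots. The divided difference of order $j$ is at most $t^je^{-t/(8k^2)}/j!$ in modulus, so
$$\|e^{-tA}\|_{\rm op}\le e^{-t/(8k^2)}(1+6t)^{102k}<1/2\qquad\text{for }t\ge k^4 .$$

Finally, an arbitrarily small perturbation of the diagonal makes the eigenvalues distinct, so that (H) holds. It preserves $A_{12}$, the sparsity bounds and the strict inequalities above. Since $\mathbb P_A^T$ depends continuously on $A$ in total variation, (i) follows.

**Step 4. The bit $b$ is hidden.** Fix $M$. By Proposition 4.1(iii), we may write $V_0=V_1+D^{\rm lo}+D^{\rm hi}$ with independent summands. The last two have spectral density $f_0-f_1$ restricted to $|\omega|\le a$ and $|\omega|>a$. The same proposition gives
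$$\mathbb E\|D^{\rm hi}\|_{H^1}^2\le Tk^42^{-k}=o(1),$$
because $T\le ke^{k/2}$.

The coordinates $\Phi_1,\dots,\Phi_n$ are independent, with spectral density $f_\Phi=(1+\omega^2)^{-L}g_h$. By (5.4),
$$f_\Phi(\omega)\ge\frac{8^{h-1}}{4n}\quad(|\omega|\le a),\qquad f_\Phi(\omega)\le\frac2{\omega^2(1+\omega^2)}\quad(|\omega|\ge8a).$$
By the first bound, each coordinate of $D^{\rm lo}$ has spectral density at most $\theta^2f_\Phi$, where $\theta=e^{-95k}$.

By the second bound, the part of $\Phi_1$ with $|\omega|>8a$ has mean squared $H^1$-norm at most $Tk$. To the remaining part we apply Lemma 5.2 with $K=n/8$. This is allowed since $K/(2T)=8a$, and $n\ge2^{14}k$ ensures that $2^{-K/4}e^{278k}\le1$. Thus
$$\mathbb E\operatorname{dist}_{H^1}^2(\Phi_1,\mathcal T_K)\le CTk,\qquad\dim\mathcal T_K\le(n-1)/2 .$$

Apply Lemma 5.3 in $H^1$ to each coordinate of $D^{\rm lo}$. We obtain a random $k\times n$ matrix $\Theta$, depending only on $(\Phi,D^{\rm lo})$, such that
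$$\mathbb E\|\Theta\|_2^2\le k\theta^2,\qquad\mathbb E\|D^{\rm lo}-\Theta\Phi\|_{H^1}^2\le CTk^2\theta^2=o(1).$$
Now write
$$V_0+U=V_1+\delta^2(\Gamma+\delta^{-2}\Theta)\Phi+\big(D^{\rm lo}-\Theta\Phi+D^{\rm hi}\big).$$
Conditioning on everything except $V_1$, Lemma 5.1 removes the last bracket at a cost $o(1)$ in total variation. Conditioning on everything except $\Gamma$, we remove the Gaussian shift $\delta^{-2}\Theta$ at a cost of at most
$$k\delta^{-2}\,\mathbb E\|\Theta\|_2\le k^{3/2}e^{-15k}.$$
Both comparisons hold jointly with the network. What remains is $V_1+U$, which proves (ii). ∎

### 5.4 Some lemmas

**Lemma 5.1.** *Let $V$ be a stationary Ornstein–Uhlenbeck process on $[0,T]$, $T\ge1$, whose drift matrix satisfies $\|N\|_{\rm op}\le3/2$. For deterministic $\phi\in H^1$, we have $\mathrm{TV}(V+\phi,V)\le C\|\phi\|_{H^1}$.*

*Proof.* Let $C_N\succeq I/3$ be the stationary covariance. By the Cameron–Martin formula, the Kullback–Leibler divergence equals
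$$\frac12\phi_0^\top C_N^{-1}\phi_0+\frac12\int_0^T\|\phi_t'+N\phi_t\|_2^2\,dt .$$
Use $\|\phi_0\|_2^2\le2\|\phi\|_{H^1}^2$ and Pinsker's inequality. ∎

**Lemma 5.2.** *For an integer $K\ge16$, let $\mathcal T_K$ be the $(2K+1)$-dimensional space of real functions $\sum_{|l|\le K}c_le^{ilt/T}$ on $[0,T]$. If the spectral density of a real stationary Gaussian process $Y$ vanishes for $|\omega|>K/(2T)$, then*
$$\mathbb E\operatorname{dist}_{H^1}^2(Y,\mathcal T_K)\le CT(1+K^2/T^2)\,2^{-K/4}\,\mathbb EY_0^2 .$$

*Proof.* Let $r=\lfloor K/8\rfloor\ge2$. Let $\chi$ be the convolution of $1_{[-T/2,3T/2]}$ with $r$ uniform densities on $[-T/(2r),T/(2r)]$. Then $\chi=1$ on $[0,T]$, its support lies in $[-T,2T]$, and
$$|\widehat\chi(\xi)|\le\frac2{|\xi|}\Big(\frac{2r}{T|\xi|}\Big)^r .$$
For $|\omega|\le K/(2T)$, expand $\chi(t)e^{i\omega t}$ in a Fourier series of period $2\pi T$. Its coefficients $c_l=\widehat\chi(l/T-\omega)/(2\pi T)$ satisfy $|c_l|\le2^{-r}K^2|l|^{-3}$ for $|l|>K$. On $[0,T]$, the truncated series therefore approximates $e^{i\omega t}$ within $C2^{-r}$, and its derivative within $C2^{-r}K/T$. Insert this approximation in the spectral representation of $Y$ and take real parts. ∎

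**Lemma 5.3.** *Let $\Phi_1,\dots,\Phi_n$ be independent centred Gaussian elements of a Hilbert space, with a common covariance operator $\mathcal C$ of infinite rank. Let $D$ be centred and independent of them, with covariance at most $\theta^2\mathcal C$. Suppose that $\mathbb E\operatorname{dist}^2(\Phi_1,\mathcal T)\le\Lambda$ for a subspace $\mathcal T$ of dimension $r\le(n-1)/2$. Then there is a random $\vartheta\in\mathbb R^n$, depending only on $(\Phi,D)$, such that*
$$\mathbb E\|\vartheta\|_2^2\le\theta^2,\qquad\mathbb E\Big\|D-\sum_l\vartheta_l\Phi_l\Big\|^2\le2\theta^2\Lambda .$$

*Proof.* The eigenvalues of $\mathcal C$ beyond the first $r$ sum to at most $\Lambda$. Take coordinates along the first $r$ eigenvectors, divided by the square roots of the eigenvalues. Those of the $\Phi_l$ form a standard Gaussian $r\times n$ matrix $Z$. Those of $D$ form a vector $\zeta$ with covariance at most $\theta^2I$.

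Put $\vartheta=Z^\top(ZZ^\top)^{-1}\zeta$. The inverse Wishart identity $\mathbb E(ZZ^\top)^{-1}=I/(n-r-1)$ [4] gives $\mathbb E\|\vartheta\|_2^2\le\theta^2$. The first $r$ coordinates of $D-\sum_l\vartheta_l\Phi_l$ vanish. The remaining parts of the $\Phi_l$ a centred, mutually independent and independent of $(\vartheta,D)$. The mean squared error is therefore at most $\theta^2\Lambda+\Lambda\,\mathbb E\|\vartheta\|_2^2\le2\theta^2\Lambda$. ∎
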